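# Supervised Laplacian embedding with soft ranks: exact recovery of the central σ-field with one extra coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised Laplacian embedding is known to retain all the information about the response only under a condition that essentially assumes this conclusion. We show that the condition can be removed by changing the normalisation alone. We keep the objective function and the similarity measure, and replace the covariance constraint by a penalty built from multivariate soft ranks. Every local minimiser is then free of noise, and it can lose information only where its distribution has full dimension. Consequently, if the conditional distribution of the response varies over a $d_0$-dimensional family, then any local minimiser with $d_0+1$ coordinates generates exactly the central σ-field. No completeness, finite-rank, eigengap or genericity assumption is needed. The number $d_0+1$ is optimal among all normalisations, whereas under the covariance constraint no fixed number of coordinates suffices even when $d_0=1$. We also bound the noise and the information loss by powers of the excess objective, and give a finite algorithm with a sample-level guarantee.

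## 1 Introduction

Supervised dimensionality reduction replaces a predictor $X$ by a short vector $U=\phi(X)\in\mathbb R^d$ before a response $Y$ is modelled. Its ideal target is the central σ-field $\sigma_{Y|X}$, the smallest sub-σ-field of $\sigma(X)$ given which $X$ and $Y$ are independent (Lee, Li and Chiaromonte, 2013). We call $U$ *unbiased* if it is $\sigma_{Y|X}$-measurable, and *sufficient* if $Y$ is independent of $X$ given $U$. Together these say that $U$ generates $\sigma_{Y|X}$. One usually supposes that some $f_0(X)\in\mathbb R^{d_0}$ of small dimension does so.

Building on Belkin and Niyogi (2003), Luo (2026) proposed to minimise

$$E\{\|U-U^*\|^2w^c(Y,Y^*)\}\quad\text{subject to}\quad E(U)=0,\ \ \mathrm{var}(U)=I_d. \tag{1}$$

Here a star marks an independent copy, $w$ is a bounded symmetric similarity measure, and $w^c$ is $w$ centred in both arguments. Luo identified the following requirement on $w$.

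**(C1)** $E\{\eta(Y)\eta(Y^*)w(Y,Y^*)\}>0$ for every nonzero, centred, square-integrable $\eta(Y)$.

Under (C1) and a uniqueness condition, the solution of (1) is unbiased. Its sufficiency rests on Luo's Condition (C4), which postulates that finitely many leading eigenfunctions already form an invertible transformation of $f_0(X)$. The obstacle, as Luo points out, is redundancy: uncorrelated coordinates can be nonlinear functions of one another. This can go on for arbitrarily many coordinates.

**Example 1.** Fix $m$, a distribution of $Y$ with at least $m+2$ support points, and any $w$ satisfying (C1). Let $(\omega_i,\psi_i)$ be the positive eigenvalues and orthonormal eigenfunctions of $w^c$. Let $S$, the first variable in $X$, be uniform on $(-\pi,\pi)$. For small $\tau>0$, let the conditional density of $Y$ given $X$, relative to its marginal distribution, be

$$1+\tau\sum_{i=1}^m\frac{\cos (iS)}{i}\,\frac{\psi_i(y)}{\sqrt{\omega_i}}+\tau\,\frac{\sin S}{m+1}\,\frac{\psi_{m+1}(y)}{\sqrt{\omega_{m+1}}}.$$

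This is a smooth single-index model with $\sigma_{Y|X}=\sigma(S)$. For every $d\le m$, the solution of (1) is an orthogonal transformation of $\sqrt2(\cos S,\dots,\cos dS)$, which misses the sign of $S$.

Related methods have the same gap. For generalised sliced inverse regression, exact recovery is derived from completeness and finite-dimensionality assumptions (Lee, Li and Chiaromonte, 2013; Choi, Tang and Li, 2026; Kim and Li, 2026). For the neural network method of Chen et al. (2024), the recent analysis of Ge, Wu and Huang (2026, Assumption 1) assumes that the minimiser generates $\sigma_{Y|X}$.

In this paper we show that the gap is caused by the normalisation. We construct a penalty that depends only on the distribution of $U$. With it, under (C1) alone, every local minimiser generates $\sigma_{Y|X}$ as soon as $d$ exceeds the dimension of the family of conditional distributions. In Example 1, two coordinates then suffice for every $m$. We also show that no normalisation can work with fewer coordinates in general.

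The closest earlier result is the probabilistic embedding theorem of Barański, Gutman and Śpiewak (2020), which strengthens Alberti et al. (2019). It says that almost every linear map into $\mathbb R^d$ is almost surely injective for a Euclidean measure of Hausdorff dimension below $d$. Random features have been used in this spirit, with $2d_0+1$ coordinates, by Shalizi (2021) and Gilbert and O'Neill (2024). Such results say nothing about a map chosen by optimisation, and in Example 1 the optimal map is one of the exceptions. Our theorem reaches the same threshold by optimising one fixed criterion, with no exceptional case.

Section 2 introduces the normalisation, and Section 3 establishes its effectiveness and optimality. Section 4 treats approximate minimisers and estimation. Section 5 relates the results to other methods. All proofs are in the Supplementary Material at the end.

Throughout, $X$ and $Y$ take values in standard Borel spaces, (C1) holds, and $w$ is scaled so that $|w^c|\le1$. Null sets are ignored. Operators carry the Hilbert–Schmidt norm, and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$.

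## 2 A new normalisation for supervised Laplacian embedding

By (C1), $w^c(Y,Y^*)=\langle\Psi(Y),\Psi(Y^*)\rangle$, where $\Psi=(\sqrt{\omega_i}\psi_i)_i$ takes values in the unit ball of $\mathcal H=\ell^2$. The conditional mean

$$Z=E\{\Psi(Y)\mid X\}$$

generates $\sigma_{Y|X}$; see Lemma 1. For a square-integrable $U=\phi(X)$, define $A_U:\mathcal H\to\mathbb R^d$ by $A_Uh=E(U\langle Z,h\rangle)$. The objective in (1) equals $-2\|A_U\|^2$. We call

$$V=A_UZ=E\{U^*w^c(Y,Y^*)\mid X\}$$

the *score* of $U$. The power method for (1) alternately computes the score and whitens it. We shall replace whitening by ranking.

Let $Q=[-1/2,1/2]^d$, and let $V$ be any bounded random vector in $\mathbb R^d$, with distribution $\mu$. For each temperature $\epsilon>0$, there are continuous functions $\varphi_\epsilon$ on $\mathbb R^d$ and $\chi_\epsilon$ on $Q$ such that

$$p_\epsilon(\gamma\mid v)=\exp\big[\{\langle v,\gamma\rangle-\varphi_\epsilon(v)-\chi_\epsilon(\gamma)\}/\epsilon\big]$$

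satisfies

$$\int_Qp_\epsilon(\gamma\mid v)\,d\gamma=1\quad(v\in\mathbb R^d),\qquad\int p_\epsilon(\gamma\mid v)\,\mu(dv)=1\quad(\gamma\in Q). \tag{2}$$

These equations determine $p_\epsilon$ uniquely, and Sinkhorn's algorithm solves them (Di Marino and Gerolin, 2020). The mean $T_\epsilon(v)=\int\gamma\,p_\epsilon(\gamma\mid v)\,d\gamma$ is the *soft rank* of $v$ (Cuturi, Teboul and Vert, 2019; Masud et al., 2023). It is a smoothed version of the multivariate rank of Chernozhukov et al. (2017).

We average the soft ranks over the temperatures $\epsilon_j=2^{-j}$:

$$T_\mu(v)=\sum_{j\ge0}c_jT_{\epsilon_j}(v).$$

We consider two choices of weights, each with a critical dimension $d_*$.

- *Harmonic weights:* $c_j=1/\{(j+1)(j+2)\}$, and $d_*=d$.
- *Geometric weights:* $c_j=(1-2^{-a})2^{-aj}$ with $0<a<1$, and $d_*=d(1-a)/(1+a)$.

We have $d_*>d-1$ for harmonic weights, and for geometric weights with $a\le1/(2d)$.

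To define the corresponding penalty, call a conditional density $q(\gamma\mid X)$ on $Q$ a *channel* if its output is uniform, that is, $E\{q(\gamma\mid X)\}=1$. Its mean is $m_q(X)=\int\gamma\,q(\gamma\mid X)\,d\gamma$, and its mutual information is $I(q)=E\int q\log q\,d\gamma$. Set

$$R(U)=\inf\Big\{\sum_jc_j\epsilon_jI(q_j):\ q_0,q_1,\dots\text{ are channels with }U=\sum_jc_jm_{q_j}(X)\Big\}, \tag{3}$$

where $\inf\emptyset=\infty$. Replacing each $q_j$ by $E(q_j\mid U)$ preserves the constraint and does not increase $I(q_j)$. Hence $R(U)$ depends only on the distribution of $U$. In particular, it meets Luo's requirement that a normalisation should not involve $Y$.

We propose to minimise

$$L(U)=\tfrac14E\{\|U-U^*\|^2w^c(Y,Y^*)\}+R(U). \tag{4}$$

A *local minimiser* is a $U$ with $L(U)<\infty$ that minimises $L$ over an $L_2$-neighbourhood of itself.

The infimum in (3) never has to be computed. Define

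$$G_\epsilon(V)=E\varphi_\epsilon(V)+\int_Q\chi_\epsilon(\gamma)\,d\gamma,\qquad G=\sum_jc_jG_{\epsilon_j},\qquad\Phi(A)=G(AZ)-\tfrac12\|A\|^2. \tag{5}$$

By Lemma 2, minimising $L$ is equivalent to maximising $\Phi$ over $A:\mathcal H\to\mathbb R^d$. Moreover, replacing $U$ by the averaged soft rank of its score never increases $L$. This is an instance of the duality of Toland (1978). Zhang et al. (2024) use the same device for Gromov–Wasserstein distances.

## 3 Effectiveness of the new normalisation

The dimension $d_0$ has no meaning without some regularity, because $\mathbb R^{d_0}$ can be mapped measurably and injectively into $\mathbb R$. We therefore use the intrinsic quantity

$$D=\inf\{\dim_HK:\ K\subset\mathcal H\text{ is Borel and }P(Z\in K)=1\},$$

where $\dim_H$ is the Hausdorff dimension.

If $s\mapsto P\{Y\in\cdot\mid f_0(X)=s\}$ is Lipschitz in total variation on each of countably many sets that together carry $f_0(X)$, then $D\le d_0$. For a Gaussian similarity measure, the Wasserstein distance $W_1$ can replace total variation. This covers all models $Y=g\{f_0(X),\zeta\}$ with independent error $\zeta$ and with $g$ uniformly Lipschitz in its first argument. No smoothness of $f_0$ is needed.

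**Theorem 1.** *For every distribution of $(X,Y)$ and every $d\ge1$, the criterion (4) has a minimiser. Let $U$ be any local minimiser, and let its score $V$ have distribution $\mu$.*

*(a) We have $U=T_\mu(V)$ and $\sigma(U)=\sigma(V)\subset\sigma_{Y|X}$.*

*(b) If $F\subset\mathbb R^d$ is a Borel set with $\dim_HF<d_*$, then the conditional distributions of $Y$ given $X$ and given $U$ coincide on the event $\{V\in F\}$.*

*(c) If $D<d_*$, then $\sigma(U)=\sigma_{Y|X}$.*

*In particular, with harmonic weights, every local minimiser generates the central σ-field whenever $d>D$.*

Thus $d_0+1$ coordinates suffice in the models above, and any larger $d$ is harmless. Uniqueness is not needed, since all local minimisers generate the same σ-field. One may report either $U$ or $V$. The latter is a vector of $d$ regression functions, and so is as smooth as the model.

The proof combines two facts. First, local optimality forces

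$$E\big\{\mathrm{var}(\langle h,Z\rangle\mid V)\,\Lambda(V)\big\}\le2d\quad\text{for }\|h\|=1,\qquad\text{where }\ \Lambda=\sum_jc_j\,\mathrm{div}\,T_{\epsilon_j}. \tag{6}$$

Second, the ranks have to fill the cube, which makes $\Lambda$ infinite wherever $\mu$ is concentrated on a thin set. The conditional variance in (6) must vanish there.

Part (b) assumes nothing about the model, and it reverses the meaning of redundancy. In Example 1, redundant coordinates appear while information is still missing. Under (4) with $d_*>d-1$, if one coordinate of $V$ is a Lipschitz function of the others, then no information is missing. This also solves order determination at the population level.

**Corollary 1.** *Let $Z=z(S)$, where $S$ has a positive density on an open subset of $\mathbb R^{d_0}$ and $z$ is injective and continuously differentiable. Use weights with $d_*>d-1$. Then the score of any local minimiser has a distribution singular to Lebesgue measure if and only if $d>d_0$.*

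We next show that the extra coordinate cannot be avoided. By a *normalisation* we mean any function $R'$ of the distribution of $U$ with values in $(-\infty,\infty]$. This includes covariance constraints, independence constraints and constraints that fix the whole distribution.

**Theorem 2.** *Let $X=(X',\xi)$, where $\xi$ is a continuous random variable independent of $(X',Y)$. Replace $R$ in (4) by any normalisation, and let $U$ be a minimiser with finite value.*

*(a) If $U$ is sufficient, then so is its score.*

*(b) Fix $d_0\ge1$, a distribution of $Y$ with at least $d_0+2$ support points, and $w$ satisfying (C1). There is a smooth model with $D=d_0$ in which $U$ is not sufficient, for every normalisation and every $d\le d_0$.*

The failure already occurs in the most familiar regression model.

**Example 2.** Let $X\sim N(0,I_p)$ with $p\ge2$, let $Y$ be the first variable of $X$ plus an independent normal error, and let $w$ be Gaussian. With $d=1$, no normalisation gives a sufficient minimiser. With $d=2$ and harmonic weights, every local minimiser of (4) generates $\sigma_{Y|X}$.

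Averaging over infinitely many temperatures is essential to our construction. With finitely many, (9) below gives $R(U)\ge\kappa E\|U\|^2$ for some $\kappa>0$, so a weak signal yields $U=0$. At temperature zero, $R$ takes only the values $0$ and $\infty$, so pure noise can be a minimiser when $Y$ is independent of $X$.

## 4 Stability and estimation

We measure the information lost by $U$ through

$$\Delta(U)=\sup_{\|h\|=1}E\{\mathrm{var}(\langle h,Z\rangle\mid U)\}.$$

This is the largest increase in mean squared error when $\langle h,\Psi(Y)\rangle$ is predicted from $U$ instead of $X$. It vanishes exactly when $U$ is sufficient. In this section we use geometric weights and a quantitative form of $D<d_*$.

**(N)** There are $M\ge1$ and $0\le\bar D<d_*$ such that, for all $0<r\le1$, the support of $Z$ can be covered by $Mr^{-\bar D}$ balls of radius $r$.

Put

$$\theta=\frac{d-\bar D}{d+\bar D},\qquad b=\frac{(\theta-a)d}{2(d+2)}.$$

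The inequality $\bar D<d_*$ is equivalent to $b>0$. Constants $C$ below depend only on $(d,a,\bar D,M)$.

**Theorem 3.** *Assume (N), and let $\mathcal E=L(U)-\min L\le1$. Then*

$$E\|U-E(U\mid\sigma_{Y|X})\|^2\le C\mathcal E^{2a/(1+a)}.$$

*Moreover, every function $\tilde U$ of $X$ with $E\|\tilde U-U\|\le\delta$ satisfies*

$$\Delta(\tilde U)\le C\{\mathcal E^{a/(1+a)}+\delta\}^b.$$

Any procedure whose excess objective tends to zero is therefore asymptotically unbiased and sufficient. The bound for $\tilde U$ shows that the information also survives rounding.

For estimation, let $\hat Z(\cdot)$ be any regression estimator of $Z$ with values in the unit ball of $\mathcal H$. An example is kernel ridge regression followed by projection onto that ball. Let $\hat\nu$ be the empirical distribution of $\hat Z(X_1),\dots,\hat Z(X_n)$, and let $\hat\Phi$ be (5) computed under $\hat\nu$. Given $\hat A$, the reduced predictor at a new point $x$ is $\hat V(x)=\hat A\hat Z(x)$, or equivalently its averaged soft rank.

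With $\nu$ the distribution of $Z$, and expectations conditional on the sample, put

$$\eta_n=E\|\hat Z(X)-Z\|+W_1(\hat\nu,\nu).$$

Under (N), the second term is at most the mean in-sample regression error plus $O_P(n^{-1/(\bar D+2)})$.

Global optimisation can be avoided by the following *coordinate search*, with step $\epsilon\in\{\epsilon_j\}$.

1. Let $h_1,\dots,h_N$ be the $N=\lceil\epsilon^{-b}\rceil$ leading eigenvectors of $\int z\otimes z\,\hat\nu(dz)$, and start from $A=0$.
2. Replace $A$ by $A\pm\epsilon\,e_k\otimes h_i$ as long as some such move increases $\hat\Phi$ by at least $\epsilon^2$.

**Theorem 4.** *Assume (N).*

*(a) If $\hat A$ maximises $\hat\Phi$, then $\Delta(\hat V)\le C\eta_n^b$.*

*(b) The coordinate search stops after at most $d/(8\epsilon^2)$ moves. If $\epsilon^2\ge\eta_n$, its output satisfies $\Delta(\hat V)\le C\epsilon^b$.*

*In both cases $E\|\hat V-\hat AZ\|\le\sqrt d\,\eta_n$, where $\hat AZ$ is $\sigma_{Y|X}$-measurable.*

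These bounds are uniform over all distributions satisfying (N), and involve no eigenvalue. We do not claim that the exponents are optimal.

## 5 Connection with sufficient dimension reduction

Luo (2026) showed that generalised sliced inverse regression and the method of Chen et al. (2024) correspond to particular similarity measures in (1). Our results apply to both whenever the similarity measure is bounded and satisfies (C1). For the former, this includes categorical responses and the Tikhonov-regularised version with a Gaussian response kernel. For the latter, it includes every finite Lévy measure with full support. After the change of normalisation, neither completeness nor the coverage assumption of Ge, Wu and Huang (2026) is required.

Other remedies for redundancy address one half of the goal. Forcing $U$ to be Gaussian (Huang et al., 2024) rules out unbiasedness when, for example, $\sigma_{Y|X}$ has an atom. The population criterion for an encoder with an unrestricted decoder (Tang and Li, 2024) is minimised by every sufficient $U$, whether or not it contains noise.

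Taking $Y=X$ and a Gaussian $w$ gives an unsupervised result. If the data lie on a set of Hausdorff dimension below $d$, then with harmonic weights every local minimiser of (4) is injective on a set of full probability. For ordinary eigenmaps, the required number of coordinates depends on the geometry as well as the dimension (Bates, 2014). This is the problem of repeated eigendirections, for which Blau and Michaeli (2017) proposed sequential constraints.

The cost of (4) is that it is no longer an eigenvalue problem, and its solutions need not be nested in $d$. We have not studied its numerical performance.

## Supplementary Material

### S.1 The conditional mean $Z$

That the conditional distribution generates $\sigma_{Y|X}$ is known; see, for example, Zeng and Bura (2026). We need a local version.

**Lemma 1.** *(i) $\|\Psi(Y)\|\le1$.*

*(ii) Let $\mathcal G\subset\sigma(X)$ and $E_0\in\mathcal G$. The conditional distributions of $Y$ given $X$ and given $\mathcal G$ agree on $E_0$ if and only if $Z=E(Z\mid\mathcal G)$ on $E_0$. In particular, $\sigma(Z)=\sigma_{Y|X}$.*

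*(iii) Let $Z_0\in\mathbb R^N$ be a bounded centred function of $X$, and let the distribution of $Y$ have at least $N+1$ support points. For small $\tau>0$, some joint distribution with the given marginals has $Z=(\tau Z_0,0,0,\dots)$.*

*Proof.* (i) For every set $K$ with $P(Y\in K)>0$,

$$\sum_i\omega_i[E\{\psi_i(Y)\mid Y\in K\}]^2=E\{w^c(Y,Y^*)\mid Y,Y^*\in K\}\le1.$$

So all averages of any finite truncation of $\Psi$ lie in the unit ball, and hence so does $\Psi$.

(ii) Necessity is clear. Conversely, for bounded $f$ put

$$g=1_{E_0}[E\{f(Y)\mid X\}-E\{f(Y)\mid\mathcal G\}].$$

Then $E(g\mid\mathcal G)=0$, so $E\{g\Psi(Y)\}=E(gZ)=E\{gE(Z\mid\mathcal G)\}=0$. Applying (C1) to $\eta(Y)=E(g\mid Y)$ gives $\eta=0$. Hence $E(g^2)=E\{gf(Y)\}=0$.

(iii) Use the conditional density $1+\tau\sum_{i\le N}Z_0^{(i)}\psi_i(y)/\sqrt{\omega_i}$. It is positive for small $\tau$, by (i). ∎

### S.2 Duality

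Let $V$ be a bounded function of $X$, with distribution $\mu$. For a channel $q$, let $K_\epsilon(q)$ be the expected Kullback–Leibler divergence of $q(\cdot\mid X)$ from $p_\epsilon(\cdot\mid V)$. Inserting the formula for $\log p_\epsilon$ and using $E\{q(\gamma\mid X)\}=1$ gives

$$E\langle V,m_q\rangle-\epsilon I(q)=G_\epsilon(V)-\epsilon K_\epsilon(q). \tag{7}$$

Thus $G_\epsilon(V)$ is the maximum of the left side over all channels. It follows that $G_\epsilon$ and $G$ are convex, vanish at $0$, and are $(\sqrt d/2)$-Lipschitz in $L_1$. Since they depend only on $\mu$, they are also $(\sqrt d/2)$-Lipschitz in $W_1$.

Summing (7) over the temperatures gives

$$H(U,V):=R(U)+G(V)-E\langle U,V\rangle=\inf\sum_jc_j\epsilon_jK_{\epsilon_j}(q_j), \tag{8}$$

where the infimum is over the representations of $U$ in (3). Mixing channels shows that $H$ is convex in $U$. Let $\Sigma_\epsilon(v)$ denote the covariance matrix of $p_\epsilon(\cdot\mid v)$.

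**Lemma 2.** *(i) For every $J\ge0$,*

$$\{E\|U-T_\mu(V)\|^2\}^{1/2}\le\Big\{d\,H(U,V)\sum_{j\le J}\frac{c_j}{\epsilon_j}\Big\}^{1/2}+\sqrt d\sum_{j>J}c_j. \tag{9}$$

*Moreover, $H(U,V)=0$ if and only if $U=T_\mu(V)$.*

*(ii) For all $U$ and $A$,*

$$L(U)=-\Phi(A)+H(U,AZ)-\tfrac12\|A_U-A\|^2. \tag{10}$$

*Also $\min L=-\max\Phi$, and both are attained.*

*(iii) The Jacobian of $T_\epsilon$ is $\Sigma_\epsilon/\epsilon$, and $T_\mu$ is injective. If $\mu$ is supported in the ball $\{\|v\|\le\sqrt d/2\}$, then on that ball*

$$\|T_\mu(v)-T_\mu(v')\|\ge c_0e^{-d}\|v-v'\|/12.$$

*Proof.* (i) Pinsker's inequality gives $E\|m_{q_j}-T_{\epsilon_j}(V)\|^2\le dK_{\epsilon_j}(q_j)$. Use this and the Cauchy–Schwarz inequality for $j\le J$, and the diameter of $Q$ for $j>J$. This proves (9). If $H=0$, letting $J\to\infty$ gives $U=T_\mu(V)$. For the converse, take $q_j=p_{\epsilon_j}(\cdot\mid V)$ in (8).

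(ii) Identity (10) follows from $L(U)=R(U)-\|A_U\|^2/2$ and $E\langle U,AZ\rangle=\langle A_U,A\rangle$. Next,

$$\Phi(A)\le\tfrac{\sqrt d}2\|A\|-\tfrac12\|A\|^2, \tag{11}$$

so a maximising sequence has a weakly convergent subsequence. Along it, $AZ$ converges pointwise and boundedly, so $G(AZ)$ converges. The norm is weakly lower semicontinuous, and hence the maximum is attained.

Taking $A=A_U$ in (10) gives $L\ge-\max\Phi$. Taking a maximiser $A$ and $U=T_\mu(AZ)$, with $\mu$ the distribution of $AZ$, gives $L(U)\le-\max\Phi$.

(iii) The densities $p_\epsilon(\cdot\mid v)$ form an exponential family with natural parameter $v/\epsilon$, which gives the Jacobian. It is positive definite, so $T_\mu$ is strictly monotone.

For $v,v'$ in the stated ball, $|\langle v-v',\gamma\rangle|\le d/2$ on $Q$. Hence $p_1(\gamma\mid v)\ge e^{-d}p_1(\gamma\mid v')$. Integrating over $v'$ and using (2) gives $p_1\ge e^{-d}$, so $\Sigma_1(v)\succeq e^{-d}I_d/12$. The other temperatures add monotone maps, which proves the bound. ∎

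### S.3 Two lemmas on soft ranks

Write $s_\epsilon^2(v)=\mathrm{tr}\,\Sigma_\epsilon(v)$, so that $\Lambda=\sum_jc_js_{\epsilon_j}^2/\epsilon_j$. Let $\mathcal B(v,r)$ denote a closed ball. Chewi and Pooladian (2023) used covariance inequalities to bound such Jacobians under log-concavity assumptions on the marginals. We need a lower bound for an arbitrary $\mu$.

**Lemma 3.** *There is $\kappa_d>0$, depending only on $d$, such that for every compactly supported $\mu$ and all $v,\epsilon,r$,*

$$s_\epsilon(v)\ge\kappa_d\min\big[\epsilon/r,\ \mu\{\mathcal B(v,r)\}^{1/d}\big].$$

*Proof.* By (2),

$$\chi_\epsilon(\gamma)=\epsilon\log\int\exp[\{\langle v',\gamma\rangle-\varphi_\epsilon(v')\}/\epsilon]\,\mu(dv').$$

This function is convex, so $p_\epsilon(\cdot\mid v)$ is log-concave. Let $\Gamma$ have this density, and put $m=E\Gamma$ and $s=s_\epsilon(v)$. By Borell's (1974) lemma, there is a universal $\kappa>0$ such that every log-concave vector with mean $m$ and total variance $s^2$ satisfies $E\exp(\kappa\|\Gamma-m\|/s)\le2$.

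If $s>\kappa\epsilon/r$, we are done. Otherwise, for $v'\in\mathcal B(v,r)$ and $\gamma\in Q\cap\mathcal B(m,2s)$,

$$p_\epsilon(\gamma\mid v')=p_\epsilon(\gamma\mid v)\,\frac{\exp(\langle v'-v,\gamma-m\rangle/\epsilon)}{E\exp(\langle v'-v,\Gamma-m\rangle/\epsilon)}\ge\tfrac12e^{-2\kappa}p_\epsilon(\gamma\mid v).$$

Integrate over these $v'$ with respect to $\mu$, and over these $\gamma$. By (2), the left side contributes at most the volume of $\mathcal B(m,2s)$, which is at most $(4s)^d$. By Chebyshev's inequality, the right side contributes at least $\tfrac38e^{-2\kappa}\mu\{\mathcal B(v,r)\}$. ∎

The next lemma lets a channel carry information that $V$ has lost.

**Lemma 4.** *Let $V$ be a bounded function of $X$, and let $\|h\|=1$. Put*

$$B=\langle h,Z\rangle,\qquad g=B-E(B\mid V),\qquad N_{\epsilon,k}=E\{g^2\,\Sigma_\epsilon(V)_{kk}\}.$$

*For $|\tau|\le1/2$, the function*

$$q(\gamma\mid X)=p_\epsilon(\gamma\mid V)\big[1+\tau g\,\langle e_k,\gamma-T_\epsilon(V)\rangle\big]$$

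*is a channel. It satisfies*

$$m_q=T_\epsilon(V)+\tau g\,\Sigma_\epsilon(V)e_k,\qquad E\{B\langle e_k,m_q-T_\epsilon(V)\rangle\}=\tau N_{\epsilon,k},\qquad K_\epsilon(q)\le\tau^2N_{\epsilon,k}.$$

*Proof.* The bracket is nonnegative because $|g|\le2$ and $Q$ has unit side. The integral of $q$ over $\gamma$ is one by the definition of $T_\epsilon$. Its expectation is one by (2) and $E(g\mid V)=0$. The two identities follow by integration and from $E(Bg\mid V)=E(g^2\mid V)$. The inequality bounds the Kullback–Leibler divergence by the $\chi^2$ divergence. ∎

### S.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Existence is Lemma 2(ii). Let $U$ be a local minimiser, and put $A=A_U$ and $V=AZ$.

(a) Put $U_t=(1-t)U+tT_\mu(V)$ for $0<t<1$. By (10) and the convexity of $H$,

$$L(U_t)\le-\Phi(A)+(1-t)H(U,V)=L(U)-tH(U,V).$$

Hence $H(U,V)=0$, so $U=T_\mu(V)$ and $L(U)=-\Phi(A)$. Since $T_\mu$ is continuous and injective, $\sigma(U)=\sigma(V)\subset\sigma(Z)$.

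(b) Fix $h$, $k$ and $J$. Represent $U$ by the channels $p_{\epsilon_j}(\cdot\mid V)$. For each $j\le J$, perturb the $j$th channel as in Lemma 4 with $\tau=t/\epsilon_j$. For small $t>0$ this defines a reduced predictor $U'_t$, and $U'_t\to U$ in $L_2$ as $t\to0$.

Put $N=\sum_{j\le J}c_jN_{\epsilon_j,k}/\epsilon_j$. Lemma 4 and (8) give

$$H(U'_t,V)\le t^2N,\qquad\langle e_k,(A_{U'_t}-A)h\rangle=tN.$$

By (10) and local minimality,

$$0\le L(U'_t)-L(U)\le t^2N-\tfrac12t^2N^2.$$

So $N\le2$. Summing over $k$ and letting $J\to\infty$ proves (6).

Choose $D'$ with $\dim_HF<D'<d_*$. We claim that for $\mu$-almost every $v\in F$,

$$\mu\{\mathcal B(v,r)\}\ge r^{D'}\quad\text{for arbitrarily small }r. \tag{12}$$

Indeed, consider the points of $F$ at which this inequality fails for all $r<1/m$. They can be covered by balls centred at such points, with radii $r_i<1/m$ and with $\sum_ir_i^{D'}$ arbitrarily small. They therefore form a $\mu$-null set, for each $m$.

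For $v$ and $r$ as in (12), choose $j$ with $\epsilon_j\le r^{1+D'/d}<2\epsilon_j$. Lemma 3 gives $s_{\epsilon_j}(v)\ge\kappa_dr^{D'/d}/2$. With $\theta'=(d-D')/(d+D')$,

$$\Lambda(v)\ge\frac{c_js_{\epsilon_j}^2(v)}{\epsilon_j}\ge\frac{\kappa_d^2}4\,c_j\,r^{D'/d-1}\ge\frac{\kappa_d^2}8\,c_j2^{\theta'j}.$$

The condition $D'<d_*$ means $\theta'>0$ for harmonic weights, and $\theta'>a$ for geometric weights. In both cases the right side tends to infinity as $r\to0$. Thus $\Lambda=\infty$ at $\mu$-almost every point of $F$.

Applying (6) to an orthonormal basis of $\mathcal H$ gives $Z=E(Z\mid V)$ on $\{V\in F\}$. Lemma 1(ii) and part (a) complete the proof of (b).

(c) The distribution of $Z$ is carried by a σ-compact set $K$ with $\dim_HK<d_*$. Its image $F=AK$ is σ-compact, carries $\mu$, and has no larger dimension. Apply (a) and (b). ∎

*Proof of Corollary 1.* Here $V=f(S)$ with $f=A\circ z$ continuously differentiable. If $d>d_0$, the range of $f$ is Lebesgue null.

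Let $d\le d_0$, and let $\ell$ be the maximal rank of the Jacobian of $f$. By the constant rank theorem, on some open set $O$ the map $f$ is, in suitable coordinates, a projection onto an $\ell$-dimensional submanifold $F$.

Suppose $\ell<d$. Theorem 1(b) makes $Z$, and hence $S$, a function of $V$ on $\{S\in O\}$. This is impossible, because $S$ has a positive density and the fibres have dimension $d_0-\ell\ge1$. So $\ell=d$, and the distribution of $V$ has a nonzero absolutely continuous part. ∎

### S.5 Proofs of Theorem 2 and the examples

*Proof of Theorem 2.* (a) Put $A=A_U$ and $V=AZ$. Suppose that $U'$ is a function of $X$ such that $(U',V)$ has the same distribution as $(U,V)$. Then $R'(U')=R'(U)$ and $\langle A_{U'},A\rangle=\|A\|^2$. Hence

$$\|A_{U'}\|^2=\|A\|^2+\|A_{U'}-A\|^2,$$

and minimality forces $A_{U'}=A$.

Fix $i$, $k$ and $|\tau|\le1/4$. Using $\xi$ as a source of randomness, draw $U'$ given $Z$ from

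$$\Big[1+\tau\{Z^{(i)}-E(Z^{(i)}\mid V)\}\{\tanh u^{(k)}-E(\tanh U^{(k)}\mid V)\}\Big]\,P(U\in du\mid V).$$

Then $(U',V)$ has the required distribution. The $(k,i)$ entry of $A_{U'}$ is affine in $\tau$, with slope

$$E\{\mathrm{var}(Z^{(i)}\mid V)\,\mathrm{cov}(U^{(k)},\tanh U^{(k)}\mid V)\}.$$

This slope must vanish for all $i$ and $k$. Both factors are nonnegative, and the second is zero only if $U^{(k)}$ is degenerate given $V$. So, for almost every value of $V$, either $Z$ or $U$ is conditionally degenerate. If $U$ is sufficient, then $Z$ is a function of $U$, and so $Z$ is conditionally degenerate in both cases.

(b) By Lemma 1(iii), we can take $Z=(\tau X',0,\dots)$ with $X'$ uniform on the unit sphere of $\mathbb R^{d_0+1}$. Then $D=d_0$. If $d\le d_0$, the restriction of $A$ to $\mathbb R^{d_0+1}$ has a nonzero null vector. Reflection along that vector preserves both $V$ and the distribution of $X'$, and moves almost every point. Hence $Z$ is not a function of $V$, and (a) applies. ∎

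*Example 1.* The nonzero coordinates of $Z$ are $\tau\cos(iS)/i$ for $i\le m$, and $\tau\sin S/(m+1)$. They are uncorrelated, with strictly decreasing variances. By Ky Fan's principle, maximising $\|A_U\|^2$ subject to the constraints in (1) selects the span of the first $d$.

*Example 2.* Write $Y=S+\zeta$, where $S$ is the first variable of $X$. For $d=1$, the score is a constant plus $f(S)$, where

$$f(s)=E\{(U^*-EU)\,w(s+\zeta,Y^*)\}.$$

This function is smooth and tends to zero at both $\pm\infty$. Either it vanishes identically or, by Sard's theorem, it takes some regular value twice. In the second case it maps two disjoint intervals diffeomorphically onto one interval. In neither case is $S$ a function of $V$, so Theorem 2(a) applies. Since $D\le1$, Theorem 1 covers $d=2$.

### S.6 Proofs of Theorems 3 and 4

**Lemma 5.** *Assume (N) and geometric weights. Let $\|A\|\le\sqrt d$, $\|h\|=1$ and $\epsilon=\epsilon_j$. Suppose that*

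$$\Phi(A+\epsilon\,e_k\otimes h)+\Phi(A-\epsilon\,e_k\otimes h)-2\Phi(A)\le C_1\epsilon^2\qquad(k=1,\dots,d). \tag{13}$$

*If $\tilde V$ is a bounded function of $X$ with $E\|\tilde V-AZ\|\le C_1\epsilon^2$, then*

$$E\{\mathrm{var}(\langle h,Z\rangle\mid\tilde V)\}\le C\epsilon^{2b},$$

*where $C$ may also depend on $C_1$.*

*Proof.* Use the notation of Lemma 4 with $\tilde V$ in place of $V$. Inserting its channel with $\tau=\pm1/2$ into the variational formula (7) gives

$$G_\epsilon(\tilde V\pm\epsilon Be_k)\ge G_\epsilon(\tilde V)\pm\epsilon E\{B\langle e_k,T_\epsilon(\tilde V)\rangle\}+\epsilon N_{\epsilon,k}/4.$$

The other terms of $G$ are convex, so

$$c_j\epsilon N_{\epsilon,k}/2\le G(\tilde V+\epsilon Be_k)+G(\tilde V-\epsilon Be_k)-2G(\tilde V).$$

By (13) and the Lipschitz property of $G$, the right side is at most $C\epsilon^2$. Summing over $k$ gives

$$E\{g^2s_\epsilon^2(\tilde V)\}\le C\epsilon^{1-a}. \tag{14}$$

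Put $r=\epsilon^{d/(d+\bar D)}$, so that $\epsilon\le r\le1$, and let $0<\lambda\le1$. Partition the support of $Z$ into at most $Mr^{-\bar D}$ cells $K_i$ of diameter at most $2r$. Define

$$E_i=\{Z\in K_i,\ \|\tilde V-AZ\|\le r\}.$$

The union of those $E_i$ with $P(E_i)\ge\lambda r^{\bar D}$ has probability at least $1-C_1\epsilon-M\lambda$.

On each such $E_i$, the values of $\tilde V$ lie within $(2+2\sqrt d)r$ of one another. Lemma 3 therefore gives, on this union,

$$s_\epsilon^2(\tilde V)\ge C^{-1}\lambda^{2/d}r^{2\bar D/d}=C^{-1}\lambda^{2/d}\epsilon^{1-\theta}.$$

Together with (14) and $|g|\le2$, this yields

$$E(g^2)\le C(\epsilon+\lambda+\lambda^{-2/d}\epsilon^{\theta-a}).$$

Take $\lambda=\epsilon^{2b}$, and note that $2b\le1$. ∎

*Proof of Theorem 3.* Since $R(U)<\infty$, we have $U\in Q$. So $A=A_U$ and $V=AZ$ both have norm at most $\sqrt d/2$. By (10),

$$\mathcal E=\{\max\Phi-\Phi(A)\}+H(U,V),$$

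and both terms are nonnegative. Taking $2^{-J(1+a)}$ of order $\mathcal E$ in (9) gives

$$\{E\|U-T_\mu(V)\|^2\}^{1/2}\le C\mathcal E^{a/(1+a)}.$$

As $T_\mu(V)$ is $\sigma_{Y|X}$-measurable, the first claim follows.

By Lemma 2(iii), the inverse of $T_\mu$ on the ball of radius $\sqrt d/2$ extends to a bounded $C$-Lipschitz map $T^-$ on $\mathbb R^d$. Put $\tilde V=T^-(\tilde U)$ and $\eta=\mathcal E^{a/(1+a)}+\delta$. Then $E\|\tilde V-V\|\le C\eta$, and the left side of (13) is at most $2\mathcal E\le2\eta$ for every $h$.

If $0<\eta\le1$, apply Lemma 5 with $\epsilon_j^2\le\eta<4\epsilon_j^2$. This gives $\Delta(\tilde U)\le\Delta(\tilde V)\le C\eta^b$. If $\eta=0$, let $j\to\infty$. If $\eta>1$, use $\Delta\le1$. ∎

*Proof of Theorem 4.* Bound (11) also holds for $\hat\Phi$, and $\hat\Phi(0)=0$. Hence $\hat\Phi\le d/8$, which bounds the number of moves. In both cases $\hat\Phi(\hat A)\ge0$, so $\|\hat A\|\le\sqrt d$. This gives $E\|\hat V-\hat AZ\|\le\sqrt d\,\eta_n$. By the $W_1$-Lipschitz property of $G$, we also have $|\hat\Phi-\Phi|\le C\eta_n$ on $\{\|A\|\le\sqrt d+1\}$.

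(a) At $\hat A$, the left side of (13) is at most $C\eta_n$ for all $h$ and $j$. Apply Lemma 5 to $\tilde V=\hat V$, choosing $j$ as in the preceding proof.

(b) At termination, (13) holds for $h_1,\dots,h_N$. By Lemma 5,

$$E\{\mathrm{var}(\langle h_i,Z\rangle\mid\hat V)\}\le C\epsilon^{2b}\qquad(i\le N).$$

If $\|h'\|\le1$ and $h'$ is orthogonal to these vectors, then $\int\langle h',z\rangle^2\,\hat\nu(dz)\le1/N$. Therefore $E\langle h',Z\rangle^2\le1/N+2\eta_n$. Decomposing an arbitrary unit vector into these two parts gives

$$\Delta(\hat V)\le2CN\epsilon^{2b}+2/N+4\eta_n\le C'\epsilon^b.\qquad∎$$
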